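# Spurious Minima in Common Mechanism Regression: How the Few Trap the Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Common mechanism regression (CMR) learns a shared vector of $B$ band weights together with $P$ pixel weights at each of $I$ sites, from $T$ samples per site. Sharing is meant to help when $P<T<B+P$, where a site alone has too few samples. We ask whether sharing also removes the spurious local minima of the learning objective. With weak regularization, it does not. For Gaussian features and many sites, the objective is free of spurious minima exactly when $T\ge B+P$, although its population version never has any. Below this threshold their number diverges as sites are added, at least as fast as $I^{\lfloor (B-1)/(T-P+1)\rfloor}$. We identify the small groups of sites that create them, and give counts that hold for every $I\ge B$ and every feature distribution with a density. We also show that a ridge penalty of order $1/I$, up to logarithms, removes them all.

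## 1 Introduction

Flood warnings depend on estimates of river discharge, and many locations have too few gauge readings to support a model of their own. Gigi et al. [1] proposed to pool such locations through CMR, in which all sites share one combination of spectral bands. They cautioned that the bilinear objective might have spurious local minima, and designed a spectral initialization to avoid them. Their theorem, like its refinement in [2], bounds the error of that initialization. It does not say whether the bad minima exist.

Existing theory does not settle this. With one site, CMR is rank-one matrix sensing. Suitably regularized factorizations then have no spurious minima under restricted isometry [3], which takes a large constant times $B+P$ Gaussian samples. For a related multitask model, Tripuraneni et al. [4] control the local minima inside a constraint set that bounds the local coefficients. The recent convergence guarantee of Ding et al. [5] assumes restricted isometry at every task. The closest negative result we know is due to Yalcin et al. [6]. They construct matrix completion instances with exponentially many spurious minima, and instances where extra observations create them.

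We find the exact threshold for CMR. The bad minima need no special construction: they occur for generic, noiseless data. At each of them, a few sites have very large local regressors and hold the shared mechanism in place against all the others.

Our proofs borrow several ideas. Eliminating the local regressors is variable projection [7], and diverging factors are familiar from low-rank approximation with missing data [8]. One count adapts the parity argument of Hopf and Stiefel for bilinear maps [9]. The positive results compare empirical and population derivatives, as in Mei et al. [10]. Here the derivatives are heavy tailed, and their tails determine the threshold.

## 2 Common Mechanism Regression and Its Landscape

Throughout, $B,P\ge2$ and $T>P$. Site $i$ has features $X_i=(X_{i1},\dots,X_{iT})$ with $X_{it}\in\mathbb R^{B\times P}$. Let $A_i(w)$ be the $T\times P$ matrix with rows $w^\top X_{it}$. The labels are $y_i=A_i(\bar w)\bar v_i$, where $\|\bar w\|=1$ and $\bar v_i\ne0$. The objective of [1] is

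$$L_\lambda(w,v)=\sum_{i=1}^I\big(\|y_i-A_i(w)v_i\|^2+\lambda\|v_i\|^2\big),\qquad \|w\|=1 .$$

We identify $(w,v)$ with $(-w,-v)$. A local minimum is *spurious* if it is not global. Put

$$h(w)=\langle w,\bar w\rangle,\qquad m=T-P+1,\qquad k=\lfloor (B-1)/m\rfloor .$$

In the *Gaussian setting*, the features have independent standard normal entries, and the $\bar v_i$ are i.i.d., bounded and independent of the features. "With high probability" (w.h.p.) refers to $I\to\infty$ with everything else fixed. Constants $c,C>0$ never depend on $I$ or $\lambda$ in this setting.

**Theorem 1 (threshold).** *Consider the Gaussian setting. Fix $\delta\in(0,1)$ and an open interval $J$ with closure in $(0,1)$. W.h.p. the following hold simultaneously for all $\lambda$ in the stated ranges.*

*(a) If $T\le B+P-2$ and $0<\lambda\le cI^{-2}$, there are at least $cI^k$ spurious local minima with $|h(w)|\in J$.*

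*(b) If $T=B+P-1$ and $0\le\lambda\le I^{-1-\delta}$, there are at least $c\log I$ spurious local minima.*

*(c) If $T\ge B+P$ and $0\le\lambda\le1$, the global minimum is the only local minimum.*

*The minima in (a) and (b) have value at least $cI$, whereas the optimum is $O(\lambda I)$.*

Thus, in case (a), no fixed neighborhood of $\bar w$ is free of traps. To describe them, call site $i$ *blind at $w$* if $A_i(w)$ has a nonzero kernel. Call a nonempty set of sites *blind* if its members are blind at a common unit vector $w$.

**Theorem 2 (finitely many sites).** *Fix $\bar w$ and the $\bar v_i$, let $I\ge B$, and let the features have any joint density. Almost surely, for all sufficiently small $\lambda>0$, each inclusion-maximal blind set $S$ yields its own spurious local minimum. As $\lambda\to0$, the regressors of this minimum diverge on $S$ and stay bounded elsewhere. The number of spurious local minima is at least*

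*(a) $\binom Ik$, if $k\ge1$ and $\binom{T}{P-1}$ is odd;*

*(b) $\binom I{k_0}\big/\binom k{k_0}$ with $k_0=\lfloor (B-1)/T\rfloor$, if $T<B$.*

Part (b) covers the entire regime $I>B>T>P$ highlighted in [1]. Our last result describes the remedies. Recall that the spectral initialization $w^0$ is the top eigenvector of $Q=I^{-1}\sum_iZ_iZ_i^\top$, where $Z_i=T^{-1}\sum_ty_{it}X_{it}$.

**Theorem 3 (remedies).** *In the Gaussian setting, w.h.p. the following hold for all $\lambda\in[0,1]$.*

*(a) If $\lambda\ge I^{-1}\log^4I$, the global minimum is the only local minimum.*

*(b) If $\lambda\ge I^{-2}\log^8I$, all critical points satisfy $h^2(1-h^2)=o(1)$, uniformly.*

*(c) If $T\ge P+2$, then $w^0$, with its optimal local regressors, lies in a component of a sublevel set of $L_\lambda$ whose only critical point is the global minimum.*

Theorem 1(b) shows that the exponent in (a) cannot be improved in general. Theorem 1(a) shows that the exponent in (b) is sharp for every $T\le B+P-2$.

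For the proofs, let $f_i(w)$ be the minimum over $v_i$ of the $i$-th summand of $L_\lambda$. Given a set $S$ of sites, write

$$F_\lambda=\sum_if_i,\qquad G_\lambda=\sum_{l\notin S}f_l .$$

The function $f_i$ and its optimal regressor are smooth in $(w,\lambda)$ unless $\lambda=0$ and $i$ is blind at $w$. Away from this case, critical points and local minima of $L_\lambda$ correspond to those of $F_\lambda$.

## 3 How Blind Sites Create Traps

Let $|S|=s$. For unit vectors $w\in\mathbb R^B$ and $u_j\in\mathbb R^P$, $j\in S$, define

$$\Phi_S(w,u)=(A_j(w)u_j)_{j\in S},\qquad \Sigma_S=\Phi_S^{-1}(0).$$

Then $S$ is blind exactly when $\Sigma_S\neq\emptyset$. Where $\Phi_S$ is a submersion, $\Sigma_S$ is a manifold of dimension $B-1-sm$. Near a compact piece of it we use coordinates $(\xi,z)$, where $\xi$ is the nearest point of $\Sigma_S$ and $z=\Phi_S$. We regard $G_\lambda$ as a function of $(\xi,z)$.

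Write $v_j=u_j/q_j$ with $q_j>0$, and let $r_j=A_j(w)v_j-y_j$. Then $z_j=q_j(y_j+r_j)$, and $(\xi,q,r)$ are coordinates for $(w,(v_j)_{j\in S})$. Minimizing out the other regressors leaves

$$H(\xi,q,r)=\sum_{j\in S}\big(\|r_j\|^2+\lambda q_j^{-2}\big)+G_\lambda(\xi,z).$$

A trap forms when the other sites push every $q_j$ toward zero and the penalty pushes back.

**Lemma 1.** *Let $K\subset\Sigma_S$ be compact, and let $U=\{\xi\in K,\ 0<q_j\le\tau,\ \|r_j\|\le\rho\}$ lie in the coordinate neighborhood. Suppose that on $U$*

$$0<a\sum_jq_j\le G_\lambda(\xi,z)-G_\lambda(\xi,0)\le b\sum_jq_j. \tag{1}$$

*Let $G_*=\min_KG_\lambda(\cdot,0)$. Suppose that $G_\lambda(\cdot,0)\ge G_*+\Delta$ on the boundary of $K$ in $\Sigma_S$, where $\Delta\le\min(\rho^2,a\tau)$. If*

$$0<2s(b^2\lambda)^{1/3}<\Delta,$$

*then $L_\lambda$ has a local minimum in $U$. Its value is at least $G_*$, and it satisfies $q_j\le 2s(b^2\lambda)^{1/3}/a$.*

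*Proof.* On $U$ we have

$$H\ge G_\lambda(\xi,0)+\sum_j(\|r_j\|^2+aq_j+\lambda q_j^{-2}).$$

Hence $H\to\infty$ as any $q_j\to0$, and $H\ge G_*+\Delta$ on the other faces of $U$. Now take a minimizing $\xi$, $r=0$ and $q_j=(\lambda/b)^{1/3}<\tau$. There $H\le G_*+2s(b^2\lambda)^{1/3}<G_*+\Delta$. So $H$ attains its minimum in the interior of $U$. The lower bound on $H$ gives the last two claims. ∎

Put $g_j=\partial G_\lambda/\partial z_j$. Condition (1) holds if $\langle g_j,y_j+r_j\rangle\in[a,b]$ along the segments from $0$ to $z$. At a critical point of $G_\lambda$ restricted to $\Sigma_S$, the $g_j$ are the Lagrange multipliers of the constraints $A_j(w)u_j=0$.

**Lemma 2.** *In the setting of Theorem 2, almost surely, for every nonempty $S$:*

*(i) $\Phi_S$ is a submersion along $\Sigma_S$. In particular, blind sets have at most $k$ members.*

*(ii) At each point of $\Sigma_S$, some $l\notin S$ has $y_l\notin\operatorname{range}A_l(w)$ and $A_l(w)^\top y_l\ne0$.*

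*(iii) If $S$ is maximal blind, then $\langle g_j,y_j\rangle\ne0$ for all $j\in S$ at every critical point of $G_0$ on $\Sigma_S$.*

*Proof.* The map $X_j\mapsto A_j(w)u_j$ is onto, so (i) follows from parametric transversality.

Almost surely no site is blind at $\bar w$. We may therefore assume $w\ne\pm\bar w$, so that $A_i(w)$ and $A_i(\bar w)$ can be varied independently. We use the dimension formula for semialgebraic sets [11]: a semialgebraic family of sets with $d$ parameters, each of codimension greater than $d$, has a null union.

For (ii), the parameter $(w,u)$ has dimension $B-1+s(P-1)$. Membership in $\Sigma_S$ imposes $sT$ conditions. Failure of (ii) imposes at least one more on each other site. Since $sT+I-s>B-1+s(P-1)$, the claim follows.

For (iii), we first show that

$$X_l\mapsto\nabla f_l(w)\in w^\perp\text{ is a submersion} \tag{2}$$

wherever $\lambda=0$, $A_l(w)$ has full rank, and $l$ is as in (ii). Here the optimal regressor $v$ and the residual $r=A_l(w)v-y_l$ are both nonzero. The derivative of $f_l$ in direction $e$ is $2r^\top A_l(e)v$, and it vanishes for $e=w$.

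Complete $w,\bar w$ to a basis with $e_3,\dots,e_B$. Varying $A_l(e_n)$ changes the derivative in direction $e_n$ and no other. It remains to vary $2r^\top A_l(\bar w)v$. If $v$ is not parallel to $\bar v_l$, we can vary $A_l(\bar w)v$ while holding $y_l$ fixed. If $v=\gamma\bar v_l$, the quantity equals $-2\gamma\|r\|^2\ne0$, and rescaling $A_l(w)$ rescales it inversely. This proves (2).

Now fix $S'=\{j:g_j\ne0\}$ and take $(w,u,(g_j)_{j\in S'})$ as the parameter. Its dimension is $B-1+s(P-1)+|S'|T$. A critical point imposes the following conditions.

- For $j\in S'$, feasibility and stationarity in $u_j$ give $A_j(w)u_j=0$ and $A_j(w)^\top g_j=0$. These are $T+P-1$ independent linear conditions. Requiring $\langle g_j,y_j\rangle=0$ adds one more, on $A_j(\bar w)$.
- For $j\in S\setminus S'$, feasibility gives $T\ge(P-1)+1$ conditions.
- Stationarity in $w$ prescribes $\nabla G_0(w)$ in terms of the parameter and the sites in $S$. By maximality, (ii) and (2), this imposes $B-1$ conditions on the other sites.

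If some $\langle g_j,y_j\rangle$ vanishes, the codimension thus exceeds the dimension of the parameter. ∎

**Proof of Theorem 2.** Let $S$ be maximal blind. No other site is blind on the compact manifold $\Sigma_S$. Hence $G_0$ is smooth near $\Sigma_S$, and $G_\lambda\to G_0$ there in $C^1$.

The minimizers of $G_0$ on $\Sigma_S$ form a semialgebraic set, which has finitely many components. Choose one, $K_0$. By Lemma 2(iii), each $\langle g_j,y_j\rangle$ has constant sign on $K_0$. The symmetry $u_j\mapsto-u_j$ reverses $g_j$, so we may assume all these signs are positive.

Take a compact neighborhood $K$ of $K_0$ that meets no other component and on which the signs stay positive. For small $\tau$ and $\rho$, the hypotheses of Lemma 1 hold for all small $\lambda$, with $a,b,\Delta$ independent of $\lambda$.

The resulting minimum has value at least $\min_{\Sigma_S}G_0$, which is positive by Lemma 2(ii). The optimum is at most $\lambda\sum_i\|\bar v_i\|^2$, so the minimum is spurious. Its regressors are at least of order $\lambda^{-1/3}$ on $S$ and are bounded elsewhere. Different sets therefore give different minima.

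For (a), let $|S|=k$. The map $\Phi_S$ is a section of $\bigoplus_j(\mathcal L\otimes\mathcal L_j)^{\oplus T}$ over $\mathbb{RP}^{B-1}\times(\mathbb{RP}^{P-1})^k$, where $\mathcal L,\mathcal L_j$ are the tautological line bundles. The top Stiefel–Whitney class of this bundle is

$$\prod_j(x+x_j)^T\in\mathbb F_2[x,x_1,\dots,x_k]/(x^B,x_1^P,\dots,x_k^P).$$

The monomial $x^{km}\prod_jx_j^{P-1}$ is nonzero and has coefficient $\binom T{P-1}^k=1$. The section must therefore vanish somewhere. So every $k$-set is blind, and it is maximal by Lemma 2(i).

For (b), fix any $k_0$ sites and any $u_j$. The equations $A_j(w)u_j=0$ are $k_0T<B$ linear equations in $w$, so the set is blind. Each maximal blind set contains at most $\binom k{k_0}$ such sets. ∎

## 4 The Landscape with Many Sites

We now work in the Gaussian setting. After rotating the pixel coordinates at each site, we may assume each $\bar v_i$ is a positive multiple of $e_1$. Fix a nonzero $\bar v^\circ$ in the support of its distribution.

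### 4.1 Population and sample

For $\lambda>0$ let $\phi(x)=\lambda/(\lambda+x)$, and for $\lambda=0$ let $\phi=\mathbf 1_{\{0\}}$. With $A=A_i(w)$, we have $f_i(w)=y_i^\top\phi(AA^\top)y_i$. Also $A_i(\bar w)=hA+\sqrt{1-h^2}A'$, where $A'$ is an independent copy of $A$.

Let $\ell$ be a uniformly chosen eigenvalue of $AA^\top$, so that $\mathbb E\ell=P$. Rotation invariance gives

$$\mathbb Ef_i(w)=T\,\mathbb E\|\bar v_i\|^2\Big(h^2\,\frac{\mathbb E[\ell\phi(\ell)]}P+(1-h^2)\,\mathbb E\phi(\ell)\Big).$$

Thus the population objective is

$$\mu_\lambda(w):=\mathbb Ef_i(w)=\mu_\lambda(\bar w)+\kappa_\lambda(1-h^2),\qquad \kappa_\lambda=-\tfrac TP\,\mathbb E\|\bar v_i\|^2\operatorname{Cov}(\ell,\phi(\ell)).$$

Since $\phi$ is nonincreasing and $\phi(\ell)$ is nonconstant, $\kappa_\lambda>0$. By continuity, $c\le\kappa_\lambda\le C$ on $[0,1]$. So $\mu_\lambda$ has no spurious minima.

Let $R_i=\|X_i\|_F$ and $\theta_i(w)=\sigma_{\min}(A_i(w))/R_i$. The function $\theta_i$ is 1-Lipschitz and independent of $R_i$.

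The distance of a column of $A_i(w)$ from the span of the others has a $\chi_m$ distribution. The smallest of these distances is at most $\sqrt P\sigma_{\min}$. Hence $\Pr(\sigma_{\min}\le\epsilon)\le C\epsilon^m$, and by independence $\Pr(\theta_i(w)\le\epsilon)\le C\epsilon^m$. If $W$ is covered by $n$ balls of radius $\epsilon$, it follows that

$$\Pr\big(\exists\,l\notin S:\ \min_W\theta_l\le\epsilon\big)\le CnI\epsilon^m. \tag{3}$$

This also holds conditionally when $W$ depends on the sites in $S$.

Next, $f_i(w)$ is the squared distance of $(y_i,0)$ from the range of $A_i(w)$ stacked on $\sqrt\lambda\,\mathrm{Id}$. The smallest singular value of the stacked matrix is at least $\max(R_i\theta_i,\sqrt\lambda)$. Differentiating the projector onto its range gives, for $j=1,2$,

$$\|\nabla^jf_i\|\le C\min\{R_i^2\theta_i^{-j},\ (1+R_i)^{2+j}\lambda^{-j/2}\},\qquad \Pr(\|\nabla^jf_i\|>x)\le Cx^{-m/j}. \tag{4}$$

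Let $M_j(w)=\max_{l\notin S}\|\nabla^jf_l(w)\|$. We always work on the event $\max_iR_i^2\le C\log I$, which holds w.h.p.

**Lemma 3.** *W.h.p. the following hold for all $\lambda\in[0,1]$, all $S$ with $0\le|S|\le B$, and all $w$. When $\lambda=0$, parts (ii) and (iii) assume that no site outside $S$ is blind at $w$.*

*(i) $|G_\lambda-I\mu_\lambda|\le C\sqrt{I\log I}$ and $F_\lambda\ge cI(1-h^2)$.*

*(ii) $\|\nabla G_\lambda-I\nabla\mu_\lambda\|\le C(\sqrt I+M_1)\log^2I$.*

*(iii) If $M_2\le I/\log^{3/2}I$, and either $m\ge3$ or $\lambda\ge I^{-1}\log^4I$, then $\|\nabla^2G_\lambda-I\nabla^2\mu_\lambda\|=o(I)$, uniformly.*

*Proof.* Let $\psi_i$ be the derivative of order $j\in\{0,1,2\}$ of $f_i$ at $w$ along a unit-speed great circle. The events $\{\pm\psi_i>x\}$, indexed by $w$, the direction, $\lambda$ and $x$, form a semialgebraic family. They therefore have finite VC dimension [11].

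The relative deviation inequalities of Vapnik and Chervonenkis [12, Theorem 5.1] now give the following. W.h.p., every such event, of probability $p$, occurs at

$$Ip+O(\sqrt{Ip\log I}+\log I)$$

sites. Discarding the sites in $S$ does not affect this estimate. Integrating over $x$, for any $M\ge\max_{l\notin S}|\psi_l|$ we obtain

$$\Big|\sum_{l\notin S}\psi_l-I\,\mathbb E\psi\Big|\le C\sqrt{I\log I}\int_0^M\!\sqrt{\Pr(|\psi|>x)}\,dx+CM\log I+I\int_M^\infty\!\Pr(|\psi|>x)\,dx .$$

In each case below, $\mathbb E\psi$ is the corresponding derivative of $\mu_\lambda$. Indeed, (3) shows that a fixed great circle almost surely contains no blind point, and (4) gives uniform integrability.

For $j=0$, the bound $f_i\le CR_i^2$ gives exponential tails, and we take $M=C\log I$. Moreover, at $\lambda=0$ the variable $f_i(w)$ is distributed as $(1-h^2)\|\bar v_i\|^2\chi^2_{T-P}$. So at least $I/4$ sites have $f_i(w)\ge c(1-h^2)$. Since $F_\lambda\ge F_0$, this proves (i).

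For $j=1$, the tail is at most $Cx^{-2}$, and we take $M=\sqrt I+M_1$.

For $j=2$, the tail is at most $C/x$, and we take $M=I/\log^{3/2}I$. The first two terms are $o(I)$. If $m\ge3$, the last is $O(I/\sqrt M)$. If $\lambda\ge I^{-1}\log^4I$, then $|\psi_i|>M$ forces $R_i^2\ge c\log^{5/4}I$ by (4), so the last term is $o(1)$. ∎

In both constructions below, $h^2$ stays away from 1. Lemma 3(i) then gives a value of at least $cI$, while the optimum is at most $C\lambda I$. So the minima we find are spurious.

### 4.2 Proof of Theorem 1(a)

We begin with one configuration of $k\ge1$ sites. Let $\Lambda_1,\dots,\Lambda_k:\mathbb R^B\to\mathbb R^m$ be projections onto disjoint blocks of the coordinates $2,\dots,B$. Fix $\alpha\in J$, and choose the orthonormal coordinates so that

$$\bar w=\alpha e_1+\sum_j\Lambda_j^\top\Lambda_j\bar w,\qquad \Lambda_j\bar w\neq0\ \text{ for all } j .$$

Set $\bar v_j=\bar v^\circ$ and

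$$A_j(w)=\begin{pmatrix}\Lambda_jw&0\\0&w_1\mathrm{Id}_{P-1}\end{pmatrix}.$$

At the point $\xi_*$ given by $w=e_1$ and $u_j=-e_1$, the map $\Phi_S$ is a submersion. Nearby, $\Sigma_S=\{\Lambda_jw=0,\ u_j=-e_1\text{ for all }j\}$, and on this set $h=\alpha w_1$. Thus $\xi_*$ is a nondegenerate local minimum of $1-h^2$ on $\Sigma_S$.

Its multipliers are $(2\alpha\Lambda_j\bar w,0)$. They have positive inner product with $y_j=\|\bar v^\circ\|(\Lambda_j\bar w,0)$.

By the implicit function theorem, these properties persist, with uniform constants, when the data of the $j$-th site range over a small neighborhood $\mathcal N_j$. We take the $\mathcal N_j$ disjoint. W.h.p. each contains at least $cI$ sites. So there are at least $cI^k$ *good* sets $S$, with one site in each $\mathcal N_j$.

For a good $S$, let $K\subset\Sigma_S$ be the ball of radius $I^{-1/5}$ around its point $\xi_*$. Take $\tau=1/I$ and a small constant $\rho$. Let $W$ be the set of mechanisms with $\xi\in K$ and $\|z\|\le C/I$.

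Since $\dim\Sigma_S=B-1-km\le m-1$, the set $W$ is covered by $C(I^{-1/5}/\epsilon)^{m-1}$ balls of radius $\epsilon=I^{-9/10}$. By (3), the conditional probability that another site has $\theta_l\le\epsilon$ somewhere on $W$ is $O(I^{-1/10})$. By Markov's inequality, w.h.p. this happens for only $o(I^k)$ good sets.

For each remaining good set, (4) and Lemma 3(ii) give

$$\nabla G_\lambda=I\kappa_\lambda\nabla(1-h^2)+o(I)\quad\text{on }W.$$

So (1) holds with $a=c_1I$ and $b=C_1I$. On the boundary of $K$, the function $I\mu_\lambda$ exceeds its value at $\xi_*$ by at least $cI^{3/5}$. This dominates the error in Lemma 3(i). Lemma 1 therefore applies with $\Delta=\min(\rho^2,c_1)$ whenever $0<\lambda\le cI^{-2}$.

At the resulting minimum, $h\in J$. Also $\theta_j\le C/I$ for $j\in S$, and $\theta_l>I^{-9/10}$ for all other sites. Hence the minima are distinct. ∎

### 4.3 Proof of Theorem 1(b)

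Here $m=B$, so blind sites almost surely do not exist. Nearly blind sites take their place. For one site, consider

$$\Psi(w,u,q)=A(w)u-qy,\qquad \|w\|=\|u\|=1,\quad q\in\mathbb R .$$

Its domain and its target both have dimension $T$.

Choose unit vectors $w_\circ\perp\bar w$ and $u_\circ\perp\bar v^\circ$. The derivative of $\Psi$ at $(w_\circ,u_\circ,0)$ has columns $A(e)u_\circ$, $A(w_\circ)e'$ and $-A(\bar w)\bar v^\circ$, where $e$ and $e'$ run over bases of $w_\circ^\perp$ and $u_\circ^\perp$. These vectors and $A(w_\circ)u_\circ$ can be prescribed independently. Choose data for which $A(w_\circ)u_\circ=0$ and the derivative is invertible.

For data in a small neighborhood $\mathcal N$, the map $\Psi$ has a zero $(w_i,u_i,q_i)$ that depends smoothly on the data. On a ball of fixed radius, $\|\Psi\|$ is at least $c$ times the distance to this zero. Since $\partial\Psi/\partial X$ is onto, the map $X_i\mapsto(q_i,h(w_i))$ is a submersion. Its law, restricted to $\mathcal N$, thus has a density bounded above and below near $(0,0)$.

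Fix a small $\eta>0$. Call site $i$ *sharp* if its data lie in $\mathcal N$ and

$$I^{-1/2-\delta/3}\le q_i\le I^{-1/2-\delta/6},\qquad |h(w_i)|\le\frac{\eta}{Iq_i}.$$

Integrating over $q_i$ shows that this has probability of order $\eta\log I/I$. So w.h.p. there are at least $c\log I$ sharp sites.

For a sharp site take $S=\{i\}$ and $v_i=u/q$. On the ball of radius $q_i/2$ around $(w_i,u_i,q_i)$, consider

$$H=\|\Psi\|^2/q^2+\lambda/q^2+G_\lambda(w).$$

The first term vanishes at the center. On the boundary it is at least a constant $c_0$ that does not depend on $\eta$. The second term is $O(I^{-\delta/3})$.

For the third term, apply (3) with $n=1$ and $\epsilon=I^{-1/2-\delta/12}$. The expected number of sharp sites for which another site has $\theta_l\le\epsilon$ on the ball is $O(I^{-\delta/6}\log I)$. So w.h.p. there are none. By Lemma 3(ii), the oscillation of $G_\lambda$ on the ball is then at most

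$$Cq_i\Big(I(|h(w_i)|+q_i)+I^{1/2+\delta/12}\log^3I\Big)\le C\eta+o(1).$$

For small $\eta$ this is below $c_0/2$, so $H$ has an interior minimum. There $h=o(1)$, and $\theta_i\le Cq_i<\epsilon<\theta_l$ for all $l\ne i$. Different sharp sites thus give different minima. ∎

### 4.4 Proofs of Theorems 1(c) and 3

Take $S=\emptyset$. Note that $\|\nabla\mu_\lambda\|=2\kappa_\lambda|h|\sqrt{1-h^2}$. The set

$$W=\{w:\ |h|\sqrt{1-h^2}\le I^{-2/5}\}$$

consists of a thin band around $\bar w^\perp$ and two small caps around $\pm\bar w$.

Suppose that all critical points lie in $W$, and that Lemma 3(iii) applies on $W$. The second derivative of $1-h^2$ in a unit tangent direction $e$ is $2h^2-2\langle e,\bar w\rangle^2$. So the Hessian of $F_\lambda$ has a negative eigenvalue on the band and is positive definite on the caps. Each cap then contains at most one critical point. Since $F_\lambda$ is even, the global minimum is the only local minimum. We check these two suppositions in each case.

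*Theorem 1(c).* Now $m\ge B+1\ge3$. The sphere is covered by $C\epsilon^{-(B-1)}$ balls of radius $\epsilon$, so the bound in (3) is at most $CI\epsilon^2$. Thus w.h.p. $\theta_i\ge I^{-0.55}$ everywhere, for all $i$. By (4) and Lemma 3(ii), all critical points lie in $W$.

For $\epsilon=I^{-2/5}$, the set $W$ needs only $C\epsilon^{-(B-2)}$ balls, and (3) gives $CI\epsilon^3\to0$. Hence w.h.p. $M_2\le CI^{4/5}\log I$ on $W$, and Lemma 3(iii) applies.

*Theorem 3(a).* By (4), $M_1\le C\sqrt I$ and $M_2\le CI/\log^2I$ everywhere. Both suppositions follow from Lemma 3.

*Theorem 3(b).* By (4), $M_1\le CI/\log^{5/2}I$. Lemma 3(ii) gives $\nabla F_\lambda=I\nabla\mu_\lambda+o(I)$, which proves the claim.

*Theorem 3(c).* Now $m\ge3$. By (3), w.h.p. all $\theta_i\ge I^{-2/5}$ on the cap of radius $I^{-2/5}$ around $\bar w$. By Lemma 3, the Hessian of $F_\lambda$ on this cap lies between $cI$ and $CI$, and $\|\nabla F_\lambda(\bar w)\|\le C\sqrt I\log^2I$. So the cap has exactly one critical point $\hat w$, within $CI^{-1/2}\log^2I$ of $\bar w$.

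The matrix $Q$ is an average of i.i.d. matrices with finite variance. Its mean has simple top eigenvector $\bar w$ [1]. Hence, up to sign, $w^0$ is w.h.p. within $I^{-1/2}\log I$ of $\bar w$. It follows that

$$F_\lambda(w^0)\le F_\lambda(\hat w)+C\log^4I,$$

whereas $F_\lambda\ge F_\lambda(\hat w)+cI^{1/5}$ on the boundary of the cap. Since $L_\lambda\ge F_\lambda$, the component of $\{L_\lambda\le F_\lambda(w^0)\}$ through the initialization stays over the cap. By convexity it contains the critical point over $\hat w$.

It remains to show that $\hat w$ is globally optimal. For $\lambda\ge I^{-1}\log^4I$, this follows from (a). Otherwise $F_\lambda(\hat w)\le F_\lambda(\bar w)\le C\log^4I$, while Lemma 3(i) gives $F_\lambda\ge cI^{1/5}$ outside the two caps. ∎

## 5 Numerical Illustration

The simulations in [1] use $B=20$ and $P=10$. For these dimensions and $I=50$ sites, Theorem 2(a) gives the following bounds. They hold almost surely for all sufficiently small $\lambda>0$, and involve no simulation.

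| $T$ | $k$ | $\binom T9$ | Spurious local minima, at least |
|---|---|---|---|
| 11 | 9 | 55 | 2,505,433,700 |
| 13 | 4 | 715 | 230,300 |
| 15 | 3 | 5,005 | 19,600 |
| 27 | 1 | 4,686,825 | 50 |

By Theorem 1, the number of spurious minima still diverges with $I$ at $T=29$. At $T=30$ it is zero w.h.p.

## 6 Summary and Future Directions

Among problems with $T>P$, weakly regularized CMR with many Gaussian sites has no spurious minima exactly when $T\ge B+P$. Below that threshold, every maximal blind set creates a trap, and adding sites makes the number of traps diverge. A small ridge penalty removes them, and for $T\ge P+2$ the spectral initialization avoids them.

Several questions remain. Our counts are lower bounds, and we do not estimate how often a random start is trapped. For $T\le B+P-2$, we locate the penalty that removes the last spurious minimum only between $I^{-2}$ and $I^{-1}\log^4I$. It would also be useful to make the dependence on $B$ and $P$ in Theorems 1 and 3 explicit, and to treat $T\le P$.
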